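# The Optimal Dimension-Polynomial Rate of Noisy Local Constrained Bayesian Optimization under an RKHS Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Bayesian optimization settles for a Karush–Kuhn–Tucker (KKT) point in exchange for a cost that is polynomial in the dimension $d$. We determine the best accuracy exponent compatible with such a cost. We assume that the objective and the $m$ equality constraints have bounded reproducing kernel Hilbert space (RKHS) norm and can be evaluated anywhere with Gaussian noise. We also assume a standard regularity condition, with constant $\gamma$, on a compact convex domain.

Among all guarantees that find an $\epsilon$-KKT point in $\mathrm{poly}(d,m,1/\gamma)\,\epsilon^{-\alpha}$ evaluations, the infimal exponent is
$$\alpha=\max\Big\{\frac{2\nu}{\nu-1},\ \frac{6\nu}{2\nu-1}\Big\}$$
for the Matérn kernel with $\nu>1$, and $\alpha=3$ for the RBF kernel. Up to logarithms, our algorithm depends on the dimension through at most $d^{5/2}$. The lower bounds hold for every adaptive randomized algorithm. For the RBF kernel, exponent 2 is attainable in each fixed dimension, so polynomial dependence on the problem size provably slows convergence.

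## 1. Introduction

Global guarantees for Bayesian optimization (BO) deteriorate exponentially with the dimension. Local methods avoid this by looking for a stationary point (Müller et al., 2021; Wu et al., 2023). Jing et al. (2026) brought this approach to black-box constraints. For Gaussian process (GP) sample paths, their method LCBO reduces the squared stationarity residual to $\tilde{\mathcal O}(d^{7/6}n^{-1/6})$ after $n$ noisy evaluations, for fixed $m$ and noise level.

This raises a basic question: **how fast can any method approach a KKT point if its cost must stay polynomial in the dimension?**

We answer it in the frequentist model of kernelized optimization, in which the unknown functions have bounded RKHS norm. Our contributions are the following.

- **An algorithm.** Under the regularity condition of Jing et al., it finds an $\epsilon$-KKT point in $\tilde{\mathcal O}(d^{5/2}\epsilon^{-6\nu/(2\nu-1)}+d^2\epsilon^{-2\nu/(\nu-1)})$ evaluations, up to polynomial factors in $m$, $1/\gamma$ and the noise level. This holds for every Matérn kernel with $\nu>1$, and for the RBF kernel with any choice of $\nu>1$.
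- **Matching exponents for Matérn kernels.** The second term is necessary in every dimension. The exponent of the first is necessary up to $\mathcal O(d^{-1/2})$. Both statements hold even without constraints.
- **A matching exponent for the RBF kernel.** With equality constraints, no guarantee that is polynomial in $d$, $m$ and $1/\gamma$ has an exponent below 3.

For the squared residuals used by Jing et al., the optimal rates are as follows, up to an arbitrarily small change in the exponent.

| Kernel | Optimal dimension-polynomial rate |
|---|---|
| Matérn, $1<\nu\le2$ | $n^{-(\nu-1)/\nu}$ |
| Matérn, $\nu\ge2$ | $n^{-(2\nu-1)/(3\nu)}$, which is $n^{-8/15}$ at $\nu=5/2$ |
| RBF | $n^{-2/3}$ |

The problem is
$$\min_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad c(x)=0,\qquad c=(c_1,\dots,c_m).$$
Write $g=(f,c)$. A query at $x\in\mathbb R^d$ returns $g(x)$ plus independent $\mathcal N(0,\sigma^2I)$ noise.

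**Remark 1.1.** Queries may violate the constraints and may leave $\mathcal X$. We count evaluations, not arithmetic. The RKHS model does not contain the sample-path model, so our theorems do not change the guarantee for LCBO under a GP prior.

## 2. Related Work

**Local Bayesian Optimization.** GIBO was proposed by Müller et al. (2021). Wu et al. (2023) analyzed it for noiseless RKHS functions and for noisy sample paths.

The closest work to ours is von Rohr et al. (2026), who study GIBO on noisy RKHS functions without constraints. Their bound on the squared gradient norm involves the information gain. For the RBF kernel it is of order $n^{-1/2}$ with a factor $(\log n)^{d+1}$. For Matérn-5/2 it is of order $n^{-\frac35(\frac35-\frac d{d+5})}$, which vanishes only for $d\le7$. They ask whether this restriction is inherent to GIBO. We show that it is not inherent to the problem.

**Complexity of Finding Stationary Points.** Hidden chains are the standard source of lower bounds (Carmon et al., 2020; Arjevani et al., 2023). Hidden valleys in low dimension go back to Vavasis (1993) and Bubeck and Mikulincer (2020). Those constructions control derivatives pointwise, whereas an RKHS bound charges for all links of a chain together. The exponent 3 is also familiar from variance reduction with stochastic gradients (Fang et al., 2018).

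**Techniques.** Our algorithm uses several known ideas:

- higher-order smoothing (Polyak and Tsybakov, 1990);
- comparison of bandwidths (Lepski, 1990);
- exact penalties (Cartis et al., 2011);
- the Kaczmarz and perceptron mistake-bound argument.

The factor $d^2$ in our lower bound comes from an Assouad argument, as in Shamir (2013). We also use parallel frames along curves (Bishop, 1975) and the classical encoding of polynomials by quadratic equations.

## 3. Preliminaries

### 3.1 Kernels and Smoothing

We consider kernels $k(x,x')=\mathbb E\,e^{i\omega^\top(x-x')}$ with $\omega$ rotation invariant, and write $\mathcal H$ for the RKHS on $\mathbb R^d$. Lengthscales are normalized to one.

Let $\xi\sim\mathcal N(0,I_d)$. The RBF kernel has $\omega=\xi$. The Matérn-$\nu$ kernel has $\omega=\sqrt s\,\xi$, where $s$ is independent of $\xi$ with density $\pi(s)\propto s^{-\nu-1}e^{-\nu/s}$. We use two standard facts.

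- The Matérn norm is equivalent to the Sobolev norm of $H^{d/2+\nu}(\mathbb R^d)$, with constants depending on $d$ and $\nu$ (Wendland, 2005).
- The functions $e^{-\|x\|^2/2}x^\beta/\sqrt{\beta!}$, $\beta\in\mathbb N_0^d$, form an orthonormal basis of the RBF space (Steinwart et al., 2006).

For a bandwidth $b>0$, define
$$H_bu(x)=\mathbb E\,u(x+b\xi/\sqrt d),\qquad S_b=I-(I-H_b)^{\lceil\nu\rceil}.$$

### 3.2 Notations and Definitions

For $u\in\mathcal H^{m+1}$, put $\|u\|_{\mathcal H}^2=\sum_i\|u_i\|_{\mathcal H}^2$. We write $\nabla u$ for the Jacobian and $\mathcal J_xu=(u(x),\nabla u(x))$. Jacobians carry the Frobenius norm. The normal cone of $\mathcal X$ at $x$ is $N_{\mathcal X}(x)$.

**Definition 3.1.** A point $x\in\mathcal X$ is an *$\epsilon$-KKT point* if $\|c(x)\|\le\epsilon$ and, for some $\lambda\in\mathbb R^m$,
$$\operatorname{dist}\big(\nabla f(x)+\nabla c(x)^\top\lambda,\,-N_{\mathcal X}(x)\big)\le\epsilon .$$
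We call this distance the *residual*.

## 4. Proposed Algorithm

A bandwidth $b$ can bias a gradient by about $b^{\nu-1}$. Guarding against this at every step would require $b\approx\epsilon^{1/(\nu-1)}$, which is expensive under noise. However, a function of bounded norm can produce only a limited number of independent large biases. We therefore descend at a much larger bandwidth, inspect finer scales only at a proposed solution, and remember every discrepancy found there.

Let $K\ge1$ be the kernel constant of Lemma A.1, and let $\gamma$ be the regularity constant of Assumption 5.3. Set
$$\rho=\frac{4K}\gamma,\qquad\bar\rho=1+\rho,\qquad\eta=\frac\epsilon{13\bar\rho},\qquad h=\eta^{1/(2\nu-1)},\qquad R=\frac h{\sqrt d}.$$
Let $b_j=2^{-j}h$, and let $J\ge1$ be the least $j$ with $Kb_j^{\nu-1}\le\eta$.

We use the $\bar\rho$-Lipschitz penalty $Q(y_0,y_c)=y_0+\rho\|y_c\|$. The algorithm keeps a known function $\mu\in\mathcal H^{m+1}$ as its memory, and works with
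$$\tilde g=S_hg+(I-S_h)\mu .$$
At a candidate $z$, define $\mathcal A_j=\mathcal J_z(S_{b_j}-S_{b_{j-1}})$ and $e_j=2Kb_{j-1}^{\nu-1}$. All estimates are computed from fresh queries by Lemma A.2.

**Algorithm 1.** Start from any $x\in\mathcal X$ and $\mu=0$.

1. **Local exploration.** On the ball $B(x,R)$, compute estimates $\hat g$ of $\tilde g$ and $\hat G$ of $\nabla\tilde g$, with uniform errors $\eta R$ and $\eta$.
2. **Local exploitation.** If some $z\in\mathcal X\cap B(x,R)$ has $Q(\hat g(z))\le Q(\hat g(x))-3\bar\rho\eta R$, set $x\leftarrow z$ and go to Step 1.
3. **Proposal.** Choose $z\in\mathcal X\cap B(x,R)$, $v\in\mathbb R^m$ and $\lambda\in\rho\,\partial\|v\|$ such that
$$\|v-\hat g_c(z)\|\le\eta R,\qquad\operatorname{dist}\big(\hat G(z)^\top(1,\lambda),-N_{\mathcal X}(z)\big)\le6\bar\rho\eta .$$
4. **Audit.** For $j=1,\dots,J$, compute an estimate $Y$ of $\mathcal A_j(g-\mu)$ with error at most $\eta/J$. As soon as $\|Y\|\ge4\eta/J$, set $\mu\leftarrow\mu+\mathcal A_j^*Y/e_j^2$ and go to Step 1.
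5. If all $J$ tests pass, return $z$.

## 5. Theoretical Analysis

### 5.1 Assumptions

**Assumption 5.1 (Kernel).** For some $\nu>1$ and $A$, we have $\mathbb P(\|\omega\|>t\sqrt d)\le At^{-2\nu}$ for all $t>0$.

The Matérn-$\nu$ kernel satisfies this with $A$ independent of $d$. Indeed, $\mathbb P(s>t)=\mathcal O(t^{-\nu})$, and $\mathbb E(\|\xi\|^2/d)^\nu\le\mathbb E|\xi_1|^{2\nu}$ by Jensen's inequality. By the same moment bound, the RBF kernel satisfies it for every $\nu>1$.

**Assumption 5.2 (Norm and Domain).** $\|g\|_{\mathcal H}\le1$, and $\mathcal X$ is nonempty, compact and convex.

Any other norm bound reduces to this one by rescaling $g$.

**Assumption 5.3 (Regularity Condition).** For some $\gamma\in(0,1]$ and all $x\in\mathcal X$,
$$\operatorname{dist}\big(\nabla c(x)^\top c(x),-N_{\mathcal X}(x)\big)\ge\gamma\|c(x)\|.$$
If $m=0$, we take $\gamma=1$.

### 5.2 Main Results

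The proofs are in the appendices.

**Theorem 5.4 (Upper bound).** Let Assumptions 5.1–5.3 hold and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-KKT point after
$$\tilde{\mathcal O}\Big((m+1)(1+\sigma^2)\Big[d^{5/2}(\gamma\epsilon)^{-\frac{6\nu}{2\nu-1}}+d^2(\gamma\epsilon)^{-\frac{2\nu}{\nu-1}}\Big]\Big)$$
queries. The notation hides constants depending on $\nu$ and $A$, and a fixed power of $\log(2d(m+1)/(\gamma\epsilon\delta))$.

For given $k,\mathcal X,m,\gamma,\sigma$, let $n^*(\epsilon)$ be the least budget with which some algorithm returns an $\epsilon$-KKT point with probability at least $2/3$ on every instance satisfying Assumptions 5.2 and 5.3.

**Theorem 5.5 (Matérn lower bounds).** Let $k$ be the Matérn-$\nu$ kernel with $\nu>1$, and let $m=0$ and $\sigma>0$. There are positive constants $C_\nu,\epsilon_\nu,d_\nu$ with the following properties.

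(a) If $\mathcal X$ is the unit ball, $d\ge1$ and $\epsilon\le\epsilon_\nu$, then
$$n^*(\epsilon)\ge C_\nu^{-1}\sigma^2d^2\epsilon^{-\frac{2\nu}{\nu-1}}.$$

(b) If $\mathcal X=[-1,1]^d$, $d\ge d_\nu$, and $\epsilon$ is small enough in terms of $\nu,d,\sigma$, then
$$n^*(\epsilon)\ge\epsilon^{-\frac{6\nu}{2\nu-1}+\frac{C_\nu}{\sqrt d}}.$$

**Theorem 5.6 (RBF lower bound).** Let $k$ be the RBF kernel and let $\sigma,\beta>0$. For every sufficiently small $\epsilon$, there are $m\le d\le\epsilon^{-\beta}$, a constant $\gamma\ge\epsilon^\beta$, and a box $\mathcal X$ of diameter at most 2 such that
$$n^*(\epsilon)\ge\epsilon^{-3+\beta}.$$
This holds even if the constraints are revealed to the algorithm.

**Corollary 5.7.** Fix $\sigma>0$. Let $\alpha^*$ be the infimum of all $\alpha$ for which some $C$ gives
$$n^*(\epsilon)\le C\,\big(d(m+1)/\gamma\big)^C\epsilon^{-\alpha}\qquad\text{for all }d,m,\gamma,\mathcal X\text{ and }\epsilon<1.$$
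For the Matérn-$\nu$ kernel with $\nu>1$, $\alpha^*=\max\{\frac{2\nu}{\nu-1},\frac{6\nu}{2\nu-1}\}$. For the RBF kernel, $\alpha^*=3$.

*Proof.* The upper bounds follow from Theorem 5.4, letting $\nu\to\infty$ for the RBF kernel. For the lower bounds, take a large fixed $d$ in Theorem 5.5, and take $\beta$ small compared with $1/C$ in Theorem 5.6. ∎

**Remark 5.8.** The two Matérn exponents cross at $\nu=2$. Below this value, the dominant cost is pinning down one stationary point. Above it, the dominant cost is reaching one.

**Remark 5.9.** For the RBF kernel with fixed $d$, $m$, $\gamma$ and $\mathcal X$, the functions are entire. Tensor Chebyshev interpolation of degree $\mathcal O(\log(1/\epsilon))$ then estimates $g$ and $\nabla g$ uniformly to accuracy $\eta$ from $\epsilon^{-2}(\log(1/\epsilon))^{\mathcal O(d)}$ queries. Minimizing $Q$ on the interpolant gives an $\epsilon$-KKT point, by the correctness argument in Appendix A. Theorem 5.6 shows that this rate has no dimension-polynomial version.

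**Idea of the lower bounds.** We build a valley with $L$ hidden turns. Each turn has amplitude at most $1/L$, so detecting it takes at least order $\sigma^2L^2$ queries.

A plain valley does not work, because its accumulated depth makes later turns both easy to see and costly in norm. We instead nest chambers inside chambers. The wide terrace of a chamber carries the accumulated depth, and the structure inside it stays shallow.

For the RBF kernel, quadratic constraints fold this maze into a manifold. On that manifold, the maze is approximated by an ambient polynomial of bounded degree.

## 6. Conclusion

We determined the optimal dimension-polynomial exponent for finding KKT points of regular, noisy, RKHS-bounded problems, for the RBF kernel and all Matérn kernels with $\nu>1$. Two questions remain open. The first is whether $d^{5/2}$ can be lowered to $d^2$. The second is whether the RBF exponent is still 3 without constraints, since our proof uses them.

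## References

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Bishop (1975). There is more than one way to frame a curve. *Amer. Math. Monthly.*
- Bubeck, Mikulincer (2020). How to trap a gradient flow. *COLT.*
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Cartis, Gould, Toint (2011). On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. *SIAM J. Optim.*
- Fang, Li, Lin, Zhang (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS.*
- Jing, Fan, Ng, Hu (2026). Local constrained Bayesian optimization. *ICML*; arXiv:2603.07965.
- Lepski (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*
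- Müller, von Rohr, Trimpe (2021). Local policy search with Bayesian optimization. *NeurIPS.*
- Polyak, Tsybakov (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.*
- Shamir (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT.*
- Steinwart, Hush, Scovel (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory.*
- Vavasis (1993). Black-box complexity of local minimization. *SIAM J. Optim.*
- von Rohr, Vernade, Fiedler (2026). A frequentist analysis of convergence and regret in local Bayesian optimization. arXiv:2612.31563.
- Wendland (2005). *Scattered Data Approximation.* Cambridge University Press.
- Wu, Kim, Garnett, Gardner (2023). The behavior and convergence of local Bayesian optimization. *NeurIPS*; arXiv:2305.15572.

## Appendix A. Proof of Theorem 5.4

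Auxiliary symbols are local to each appendix, except that Appendices D and E use the notation of Proposition C.1.

**Lemma A.1.** There is $K=K(\nu,A)\ge1$ such that, for all $u\in\mathcal H^{m+1}$ with $\|u\|_{\mathcal H}\le1$, all $x$ and all $b\le1$,
$$\|u(x)\|\le1,\quad\|\nabla u(x)\|\le K,\quad\|(I-S_b)u(x)\|\le Kb^\nu,\quad\|\mathcal J_x(I-S_b)u\|\le Kb^{\nu-1}.$$

*Proof.* Write $u_i(x)=\mathbb E[\hat u_i(\omega)e^{i\omega^\top x}]$ with $\mathbb E|\hat u_i|^2=\|u_i\|_{\mathcal H}^2$, and put $W=\|\omega\|/\sqrt d$. The operator $I-S_b$ has multiplier $(1-e^{-b^2W^2/2})^{\lceil\nu\rceil}\le\min(1,bW)^{2\lceil\nu\rceil}$.

Rotation invariance gives $\mathbb E[(\omega^\top e)^2\mid W]=W^2$ for every unit vector $e$. Integrating the tail bound gives $\mathbb EW^2\le C$ and
$$\mathbb E\min(1,bW)^{4\lceil\nu\rceil}\le Cb^{2\nu},\qquad\mathbb E\big[W^2\min(1,bW)^{4\lceil\nu\rceil}\big]\le Cb^{2\nu-2}.$$
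Apply Cauchy–Schwarz to each component and each direction, and sum the squares over components. Since $\mathbb EW^2<\infty$, we also have $u\in C^1$. ∎

**Lemma A.2.** Let $b,\tau\le1$ and $\delta'\in(0,1)$. Using $\tilde{\mathcal O}((m+1)(1+\sigma^2)d^2/(\tau b)^2)$ queries, one can estimate $S_bg$ to error $\tau b/\sqrt d$ and $\nabla S_bg$ to error $\tau$, uniformly on $B(x,b/\sqrt d)$, with probability $1-\delta'$.

*Proof.* The operator $S_b$ is a fixed linear combination of the $H_{b\sqrt l}$, $1\le l\le\lceil\nu\rceil$, so we treat one $l$. Put $s=b\sqrt{l/d}$. Query $x+s\xi$ and call the answer $y$.

For $z$ in the ball, $v=(z-x)/s$ has norm at most one. Let $\Lambda_v=e^{\xi^\top v-\|v\|^2/2}$. For every unit vector $e$,
$$H_{b\sqrt l}\,g_i(z)=\mathbb E[y_i\Lambda_v],\qquad s\,\partial_eH_{b\sqrt l}\,g_i(z)=\mathbb E[y_i\,e^\top(\xi-v)\Lambda_v].$$
Since $|g_i|\le1$, both integrands have second moment $\mathcal O(1+\sigma^2)$, and both expectations are $\mathcal O(1)$-Lipschitz in $v$.

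Let $t=\tau b/(C\sqrt{d(m+1)})$. Take a $t$-net of points $v$ and a $\frac12$-net of directions $e$. The logarithm of the number of triples $(v,e,i)$ is $\tilde{\mathcal O}(d)$. Medians of means estimate all these expectations to error $t$ from one sample of size $\tilde{\mathcal O}((1+\sigma^2)d/t^2)$.

At each net point, choose the vector that best fits the directional estimates in the maximum norm. Its error for $s\nabla H_{b\sqrt l}\,g_i$ is at most $4t$. At other points, use the nearest net point. ∎

*Proof of Theorem 5.4.* Suppose that all estimates are accurate. The counts below then bound the number of calls to Lemma A.2 by a deterministic polynomial $P$. Taking $\delta'=\delta/P$ justifies the supposition with probability $1-\delta$.

**A proposal exists.** If Step 2 finds no move, then $Q(\tilde g(z))>Q(\tilde g(x))-5\bar\rho\eta R$ on $\mathcal X\cap B(x,R)$. Hence a minimizer $z$ of $Q(\tilde g(z))+5\bar\rho\eta\|z-x\|$ on that set has $\|z-x\|<R$.

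Its first-order condition gives $\lambda\in\rho\,\partial\|\tilde g_c(z)\|$ with
$$\operatorname{dist}\big(\nabla\tilde g(z)^\top(1,\lambda),-N_{\mathcal X}(z)\big)\le5\bar\rho\eta.$$
So $z$, $\lambda$ and $v=\tilde g_c(z)$ satisfy Step 3.

**The output is correct.** We have $g-\tilde g=(I-S_h)(g-\mu)$. We show below that $\|g-\mu\|_{\mathcal H}\le1$ at all times. If all tests pass, telescoping gives
$$\|\mathcal J_z(g-\tilde g)\|\le\sum_{j\le J}\|\mathcal A_j(g-\mu)\|+Kb_J^{\nu-1}\le6\eta.$$
The true residual at $(z,\lambda)$ is therefore at most $13\bar\rho\eta=\epsilon$. Also $\|v-c(z)\|\le8\eta$.

If $\|c(z)\|\le8\eta$, we are done. Otherwise $v\ne0$, and $\lambda=\rho v/\|v\|$ is within $16\rho\eta/\|c(z)\|$ of $\rho c(z)/\|c(z)\|$. Assumption 5.3 yields
$$4K=\rho\gamma\le\epsilon+K+16K\rho\eta/\|c(z)\|.$$
Thus $\|c(z)\|\le8\rho\eta\le\epsilon$.

**Updates are rare.** Consider an update at scale $j$, and put $u=g-\mu$. Lemma A.1 gives $\|\mathcal A_j\|\le e_j$. Moreover $\|Y-\mathcal A_ju\|\le\|Y\|/4$. Therefore
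$$\|u-\mathcal A_j^*Y/e_j^2\|_{\mathcal H}^2\le\|u\|_{\mathcal H}^2-\frac{2\langle\mathcal A_ju,Y\rangle-\|Y\|^2}{e_j^2}\le\|u\|_{\mathcal H}^2-\frac{\|Y\|^2}{2e_j^2}.$$
So $\|g-\mu\|_{\mathcal H}$ never increases, and $\sum\|Y\|^2/e_j^2\le2$, where the sum runs over all updates. The number $U_j$ of updates at scale $j$ and the total number $U$ satisfy
$$U_j\le\frac{J^2e_j^2}{8\eta^2},\qquad U\le\frac{J^2e_1^2}{8\eta^2}=\frac{J^2K^2}{2\eta h}.$$

**Moves are rare.** The potential $Q(\tilde g(x))$ has absolute value at most $\bar\rho(1+K)$. Each move lowers it by at least $\bar\rho\eta R$.

By Cauchy–Schwarz, the RKHS norms of all updates sum to at most $\sqrt{2U}$. Together they raise the potential by at most $\bar\rho Kh^\nu\sqrt{2U}\le\bar\rho K^2J$. Hence there are $\mathcal O(J\sqrt d/(\eta h))$ moves.

**Query count.** We omit logarithms and the factor $(m+1)(1+\sigma^2)$. The explorations cost $d^{5/2}(\eta h)^{-3}$ in total.

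An audit that stops at scale $j$ costs $d^2/(\eta b_j)^2$. The failed audits therefore cost at most $d^2\eta^{-4}\sum_jb_j^{2\nu-4}$. The summand is monotone in $j$, and $b_J\asymp\eta^{1/(\nu-1)}$. At the two ends of the range,
$$\eta^{-4}h^{2\nu-4}=(\eta h)^{-3}=\eta^{-\frac{6\nu}{2\nu-1}},\qquad\eta^{-4}b_J^{2\nu-4}\asymp(\eta b_J)^{-2}\asymp\eta^{-\frac{2\nu}{\nu-1}}.$$
The second expression also covers the final audit. Since $\eta\asymp\gamma\epsilon$, the theorem follows. ∎

## Appendix B. Proof of Theorem 5.5(a)

For $h\le1/4$ and $v\in\{\pm4h/\sqrt d\}^d$, define
$$f_v(x)=-a\int_1^{h^{-2}}s^{-3/2}e^{-s\|x-v\|^2/2}\,ds.$$
The Matérn kernel is the $\pi$-mixture of the kernels $k_s=e^{-s\|x-x'\|^2/2}$. The feature map $x\mapsto(\sqrt{\pi(s)}\,k_s(x,\cdot))_s$ gives
$$\|f_v\|_{\mathcal H}^2\le a^2\int_1^{h^{-2}}\frac{s^{-3}}{\pi(s)}\,ds\le Ca^2h^{2-2\nu}.$$
Choose $a\asymp h^{\nu-1}$ so that this is at most one.

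With $r=\|x-v\|$, the gradient points along $x-v$ and has norm $2a\int_r^{r/h}e^{-t^2/2}dt$. This is at most $3a$ everywhere, and at least $a/C$ for $h\le r\le2$. The Hessian has operator norm at most $2a/h$.

Normal vectors at $x$ have nonnegative inner product with $x-v$, so the residual equals the gradient norm. For a suitable $h\asymp\epsilon^{1/(\nu-1)}$, every $\epsilon$-KKT point is therefore within $h$ of $v$. Such a point determines all but at most $d/16$ of the signs of $v$. So an algorithm that succeeds with probability $2/3$ gets at most $3d/8$ signs wrong in expectation.

Let $v^i$ be $v$ with its $i$th sign flipped, and let $\Delta=8h/\sqrt d$. For every $x\in\mathbb R^d$, Taylor's theorem gives
$$\sum_i\big(f_v(x)-f_{v^i}(x)\big)^2\le18a^2\Delta^2+2da^2\Delta^4/h^2\le Ca^2h^2/d.$$
Let $P_v$ be the law of the transcript of $n$ queries. By the chain rule,
$$\frac1d\sum_i\mathrm{KL}(P_v\|P_{v^i})\le\frac{Cna^2h^2}{\sigma^2d^2}.$$
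If the right side is below $1/8$, Pinsker's inequality shows that, for uniform $v$, the expected number of sign errors exceeds $3d/8$. Hence $n\gtrsim\sigma^2d^2/(ah)^2\asymp\sigma^2d^2\epsilon^{-2\nu/(\nu-1)}$. ∎

## Appendix C. A Nested Maze

Fix integers $r\ge5$ and $D\ge12r^2$, and a number $\kappa\in[1/r,1/2]$. Let $M$ be a sufficiently large integer, and put
$$L=M^r,\qquad w=M^{-\kappa},\qquad\theta=M^{-1/r},\qquad\vartheta=\frac\theta2,\qquad\varsigma=\frac1{100M},\qquad a=\varsigma\vartheta.$$
Constants $C$, and the threshold for $M$, may depend on $r$, $D$, $\kappa$ and the order of a derivative. They do not depend on the random choices.

Call a random smooth function *predictable* given some data if the following holds at each fixed point. With conditional probability at least $1-L^{-11}$, its value and all its derivatives there equal quantities determined by the data.

**Proposition C.1.** There are independent random variables $X_1,\dots,X_L$ that determine a smooth function $f$, supported in $[-\frac32,\frac32]^D$, and a set $E$, with the following properties.

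1. For each fixed $s\ge1$, and for $s=0$ if $D$ is even,
$$\|f\|_{H^{D/2+s}}\le M^{2+2s}\max(1,L^{\kappa s-1/2}).$$
2. On the domain $[-1,1]^D$, every point outside $E$ has residual at least $M^{-10}L^{\kappa-1}$. For every $x$, $\mathbb P(x\in E\mid X_{<L})\le L^{-11}$.
3. For each $l$, there is a smooth $f_l$, determined by $X_{\le l}$ and supported in $[-1,1]^D$, such that $f-f_l$ is predictable given $X_{<l}$. It satisfies $\|f_l\|_\infty\le1/L$. If $D$ is even, then also $\|f_l\|_{H^{D/2}}\le M^2/L$.

### C.1 Passages

Write points as $(t,y)\in\mathbb R\times\mathbb R^{D-1}$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^{D-1}$, and let $Z=[0,1]\times\mathbb B$.

Fix a smooth nondecreasing function $\zeta$ that equals 0 on $(-\infty,\frac13]$ and 1 on $[\frac23,\infty)$. Let $\chi=1$ on $[0,\frac12]$ and $\chi=0$ on $[1,\infty)$. In between, let
$$\chi(s)=\Big(1+\exp\big(\tfrac1{1-s}-\tfrac1{s-1/2}\big)\Big)^{-1}.$$
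Then $\chi$ is smooth and $-\chi'\ge\chi(1-\chi)$.

A *disc* $(z,\varrho)$ has a center $z(t)$, a radius $\varrho(t)$, and the cutoff $\chi(\|y-z(t)\|/\varrho(t))$. A *passage* is a function
$$V=H_0-(H_0-H_1)\chi_1-(H_1-H_2)\chi_2.$$
Here $H_0\ge H_1>H_2$ are functions of $t$, called the *rim*, *terrace* and *floor* heights. The functions $\chi_1$ and $\chi_2$ are the cutoffs of a *terrace disc* $(z_1,\varrho_1)$ and a *valley disc* $(z_2,\varrho_2)$.

At each $t$ we require one of two configurations. Either the discs are concentric with $\varrho_2\le\varrho_1$, or the valley disc lies within distance $\varrho_1/2$ of $z_1$.

A passage is *simple* where $H_1\equiv H_0$. There the terrace disc plays no role, and we identify it with the valley disc.

**Lemma C.2.** Suppose that $H_0'$, $H_1'$ and $-H_2'$ lie in $[M^{-2},M^2]$, that $H_1-H_2\ge M^{-2}$, and that $\|z_i'\|,|\varrho_i'|,\varrho_i\le M^2$. Then $\|\nabla V\|\ge M^{-9}$.

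*Proof.* In both configurations, $\chi_2\le\chi_1$ and $\langle\nabla_y\chi_1,\nabla_y\chi_2\rangle\ge0$.

Suppose $\|\nabla V\|<M^{-9}$ at some point. Then $(H_{i-1}-H_i)\|\nabla_y\chi_i\|\le M^{-9}$ for $i=1,2$. Hence $\chi_2(1-\chi_2)\le\varrho_2\|\nabla_y\chi_2\|\le M^{-5}$.

Since $|\partial_t\chi_i|\le2M^2\|\nabla_y\chi_i\|$, the derivative $\partial_tV$ is within $4M^{-7}$ of
$$(1-\chi_1)H_0'+(\chi_1-\chi_2)H_1'+\chi_2H_2'.$$
This is a convex combination, and $\chi_2$ is within $2M^{-5}$ of 0 or 1. So its absolute value is at least $M^{-2}/2$, a contradiction. ∎

For a *key* $q\in\frac14\mathbb B$, let $P_q$ be the simple passage on $Z$ with rim $3+t$, floor $-t$ and valley $(\zeta(t)q,\theta)$.

### C.2 A Coil

The next lemma fits a long cylinder into $Z$ while keeping the first coordinate increasing along it.

**Lemma C.3.** There is a smooth embedding $\Phi:\mathbb R\times\mathbb B\to\mathbb R\times\frac14\mathbb B$ with the following properties. Here $\Phi_1$ is its first coordinate and $b(t)=\Phi_1(t,0)$.

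1. All derivatives of $\Phi$ of positive order are $\mathcal O(w)$, and $\|(\nabla\Phi)^{-1}\|=\mathcal O(1/w)$.
2. $\partial_t\Phi_1\ge\varsigma/2$ everywhere. On $[0,M]$, $b'=\varsigma$ and $b\in[0.5,0.51]$.
3. Where $\Phi_1\le0.4$, $\Phi(t,y)=(b(t),wy)$. Where $\Phi_1\ge0.6$, $\Phi(t,y)=(b(t),y_++wOy)$ for a fixed vector $y_+$ and a fixed orthogonal matrix $O$. In both regions $b'=w$.

*Proof.* Let $S=Mw$ and $N=c_0/w$, for a small constant $c_0>0$. Then $S+1\le N^r$ for large $M$. In $\mathbb C^{r+1}\subset\mathbb R^{D-1}$, define
$$\tau(\ell)=\frac1{16\sqrt{r+1}}\big(e^{i\ell/N^j}-1\big)_{j=0}^r,\qquad0\le\ell\le S+1.$$
If $|\ell-\ell'|>1$, then some $j$ has $|\ell-\ell'|/N^j\in[1/N,1]$. Using $j=0$ otherwise, we get $\|\tau(\ell)-\tau(\ell')\|\ge C^{-1}\min(|\ell-\ell'|,1/N)$.

Let $\psi:\mathbb R\to[0,1]$ have bounded derivatives, equal 1 on $[0,S]$, and vanish outside $[-0.01,S+0.01]$. Put $\Gamma(s)=(\beta(s),\tau(\ell(s)))$, where
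$$\ell'=\psi,\quad\ell(-\infty)=0,\qquad\beta'=1-\psi+\frac\psi{100S},\quad\beta(0)=\frac12.$$
The derivatives of $\Gamma$ are bounded. Since $\beta'+\ell'\ge1$,
$$\|\Gamma(s)-\Gamma(s')\|\ge C^{-1}\min(|s-s'|,1/N),$$
with $C$ independent of $c_0$. The curve is straight except where $\beta\in[0.49,0.52]$.

Let $e(s)$ be the unit tangent. Let $F(s)$ be the orthonormal normal frame that solves $F'=-e\,(e')^\top F$ and starts from the standard frame. Define
$$\Phi(t,y)=\Gamma(wt)+wF(wt)y.$$
Then $\partial_t\Phi=w(1+\mathcal O(w))\,\Gamma'(wt)$, with a scalar factor. This gives properties 1–3.

It remains to check injectivity. If two points have the same image, then $\|\Gamma(wt)-\Gamma(wt')\|\le2w$. For small $c_0$, this forces $|t-t'|\le C$. On a cylinder of bounded length, $\Phi/w$ is a well-conditioned affine map plus an $\mathcal O(w)$-Lipschitz map. So the two points coincide. ∎

### C.3 One Level of the Maze

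**Lemma C.4.** Let $q,q_1,\dots,q_M$ be keys and put $q_0=0$. Define the disjoint *chambers* $\Psi_j(Z)\subset Z$ by
$$\Psi_j(t,y)=\Phi\big(j-1+\vartheta(1+t),\ q_{j-1}+\vartheta y\big),\qquad j=1,\dots,M.$$
There is a smooth function $G$ on $Z$ with the following properties.

1. $G=P_q$ near $\partial Z$. Also $G\circ\Psi_j-aP_{q_j}$ is a constant that does not depend on the keys.
2. $\|\nabla G\|\ge M^{-9}$.
3. $\|G-P_q\|_{H^{D/2+s}}\le M^{3/2+s}$ whenever $s\ge0$ and $D/2+s$ is an integer.
4. Let the keys be independent and uniform. Condition on $q_1,\dots,q_{j-1}$, and fix $x$ outside the first $j$ chambers. With probability at least $1-L^{-11}$, the point $x$ lies in no chamber, and near $x$ the function $G$ equals a function determined by $q_1,\dots,q_{j-1}$.

*Proof.* **Construction.** We first define a passage $V$ on $\mathbb R\times\mathbb B$, with $H_0=3+b$ and $H_2=-b$. For $t\le0$ it is simple with valley $(0,\theta)$. For $t\ge M$ it is simple with valley $(q_M,\theta)$.

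On block $j$, where $t=j-1+\tau$ and $\tau\in[0,1]$, the terrace disc is $(q_{j-1},\theta)$, and
$$\begin{aligned}
z_2&=(1-\zeta(\tau))\big(q_{j-1}+\vartheta\,\zeta(\tau/\vartheta-1)\,q_j\big)+\zeta(\tau)\,q_j,\\
\varrho_2&=\theta\,\vartheta^{\,\zeta(\tau/\vartheta)-\zeta(\tau)},\\
H_1&=(1-\zeta(\tau/\vartheta-2))\big(H_2+\varsigma(\vartheta+2\tau)\big)+\zeta(\tau/\vartheta-2)\,H_0.
\end{aligned}$$
These formulas describe four stages.

- On $[0,\vartheta]$, the valley narrows and uncovers the terrace.
- On $[\vartheta,2\vartheta]$, it crosses the chamber.
- On $[2\vartheta,3\vartheta]$, the terrace rises to the rim.
- Afterwards the passage is simple, and the valley moves to $q_j$ and widens.

Near $\tau=0$ the two discs coincide, so $H_1$ cancels from $V$. The blocks therefore join smoothly. All discs lie in $\frac12\mathbb B$.

On the slab of $Z$ with first coordinate in $[\frac13,\frac23]$, put $G=3+t$ outside the image of $\Phi$. Inside the image, put
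$$G\circ\Phi=\chi(\|y\|)\,V+(1-\chi(\|y\|))\,(3+\Phi_1).$$
On the two remaining slabs, let $G$ be the simple passage with rim $3+t$ and floor $-t$. For $t\le\frac13$, its valley is $(0,\theta w^{\zeta(3t)})$. For $t\ge\frac23$, with $\bar\zeta=\zeta(3t-2)$, its valley is
$$\big((1-\bar\zeta)(y_++wOq_M)+\bar\zeta q,\ \ \theta w^{1-\bar\zeta}\big).$$
By Lemma C.3(3), the three definitions agree near the interfaces.

**Property 1.** The boundary condition can be read off from the formulas. In the coordinates of chamber $j$, we have $\chi_1=1$ and the valley is $(\zeta(t)q_j,\theta)$. Up to a common constant, $H_2=-at$ and $H_1=a(3+t)$ there.

**Property 2.** Lemma C.2 applies to the outer slabs and to $V$. In particular, $H_1'\ge\varsigma$ and $H_1-H_2\ge\varsigma\vartheta$ on each block.

For $\|y\|\le\frac12$ we have $G\circ\Phi=V$. For $\|y\|\ge\frac12$ we have $V=H_0$, so $\partial_t(G\circ\Phi)\ge\varsigma/2$. Since $\Phi$ is a contraction, these lower bounds pass to $G$. Elsewhere in the middle slab, $\partial_tG=1$.

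**Property 3.** Let $n=D/2+s$. Consider a term of a passage, that is, a height difference times the cutoff of a disc $(z,\varrho)$. For $i\ge1$, the formulas give
$$\|z^{(i)}\|\le C\varrho^{1-i},\qquad|(\log\varrho)^{(i)}|\le C\varrho^{-i}\log M.$$
The height difference is bounded, and its $i$th derivative is at most $C\varrho^{-i}$. Hence the derivatives of the term of order at most $n$ are bounded by $C(\log M/\varrho)^n$.

The cross-section of the term has volume $C\varrho^{D-1}$. So its squared $H^n$ norm is at most
$$C(\log M)^{2n}\int\varrho(t)^{-1-2s}\,dt.\tag{1}$$

In the coordinates of $\Phi$, the function $G-3-t$ consists of two such terms, with $\varrho\ge\theta\vartheta$, and of $\chi(\|y\|)(b-\Phi_1)$, whose derivatives are bounded. The relevant range of $t$ has length at most $2M$. Transport by $\Phi$ multiplies squared norms by at most $Cw^{D-2n}=Cw^{-2s}$.

On the outer slabs, and for $P_q$, we have $\varrho\ge w\theta$. Since $w\theta\vartheta\ge1/M$, the total squared norm is at most $M^{3+2s}$.

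**Property 4.** Before chamber $j$, no unknown key appears in the formulas. During the chamber stage of block $j$, the key $q_j$ affects $G$ only inside that chamber.

At any later time, the cutoffs that involve unknown keys are supported in at most two discs, and these also cover any later chamber. Each of the two is a terrace disc with an unknown center, or a valley disc past its chamber stage.

The center of each such disc is an affine function of some unknown key, with scale factor at least $\varrho/(2\theta)$. For a terrace disc, and for the valley $(q_M,\theta)$, this is immediate. For the other valleys it follows from
$$(1-\zeta)\vartheta+\zeta\ge\vartheta^{1-\zeta},\qquad\max\{(1-\bar\zeta)w,\ \bar\zeta\}\ge\tfrac12w^{1-\bar\zeta}.$$
So $x$ lies in one of these closed discs with probability at most $2(8\theta)^{D-1}\le L^{-11}$. Otherwise the corresponding cutoffs vanish near $x$. ∎

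### C.4 Proof of Proposition C.1

Give each node $v$ of the $M$-ary tree of depth $r$ an independent uniform key $q_v$. For an internal node $v$, let $G_v$ be the function of Lemma C.4 for the keys of $v$ and its children.

Put $\Psi_\emptyset=\mathrm{id}$. The map $\Psi_{vj}$ is $\Psi_v$ composed with the $j$th chamber map of $G_v$. We call $\Psi_v(Z)$ the chamber of $v$. At depth $i$, the map $\Psi_v/(w\vartheta)^i$ and its inverse have bounded derivatives of all positive orders.

Let $f_\emptyset$ be the simple passage with rim $3+t$, floor $-t$ and valley
$$\big(\zeta(t)q_\emptyset,\ (4\sqrt D)^{1-\zeta(t+1)}\,\theta^{\zeta(t+1)}\big),$$
multiplied by a fixed cutoff that equals 1 near $[-1,1]^D$ and is supported in $[-\frac32,\frac32]^D$. It equals $P_{q_\emptyset}$ on $Z$. Define
$$f=f_\emptyset+\sum_{|v|<r}a^{|v|}\,(G_v-P_{q_v})\circ\Psi_v^{-1},$$
where each summand is extended by zero.

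Consider a point of $Z$, and let $v$ be the deepest node whose chamber contains it. By Lemma C.4(1), near that point within the chamber,
$$f\circ\Psi_v=\text{const}+a^{|v|}G_v.\tag{2}$$
If $v$ is a leaf, $P_{q_v}$ replaces $G_v$. The constant is deterministic.

Number the leaves $1,\dots,L$ lexicographically. Let $X_l$ consist of the keys of the nodes whose last descendant leaf is $l$, including that leaf itself.

**Property 1.** The $M^i$ summands of depth $i$ have disjoint supports. If $D/2+s$ is an integer, their sum has $H^{D/2+s}$ norm at most
$$CM^{i/2}a^i(w\vartheta)^{-is}M^{3/2+s}\le CM^{3/2+2s}M^{i(\kappa s-1/2)}.$$
Here we used $a\le1/M$ and $\vartheta^{-i}\le2^rM$.

Interpolation between consecutive integer orders extends this bound to all $s\ge1$. By (1), the function $f_\emptyset$ obeys the bound for $i=0$. Summing over $i$ gives the claim.

**Property 2.** Since $a/(w\vartheta)=M^{\kappa-1}/100$, equation (2) and Lemmas C.2 and C.4 give $\|\nabla f\|\ge M^{-10}L^{\kappa-1}$ on $[-1,1]^D$. It remains to check the boundary of the cube.

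- On the lateral faces, $\nabla_yf$ is a nonnegative multiple of $y$. So for $|t|<1$ the residual equals $\|\nabla f\|$.
- On the face $t=-1$, we have $\partial_tf=-1$, so the residual is at least 1.
- On the face $t=1$, we have $\partial_tf=1$ outside $E=\{(1,y):\|y-q_\emptyset\|\le\theta\}$, so the residual is again at least 1.

The root key belongs to $X_L$. Hence $\mathbb P(x\in E\mid X_{<L})\le(4\theta)^{D-1}\le L^{-11}$.

**Property 3.** Let $v$ be leaf $l$. Take a smooth $\psi(t)\in[0,1]$ that is supported in $(0,1)$ and equals 1 near $[\frac13,\frac23]$. Put
$$f_l=a^r\big[\psi(t)\,(P_{q_v}-3-t)\big]\circ\Psi_v^{-1}.$$
The norm bounds follow from $a\le1/(100M)$ and (1).

The data $X_{<l}$ determine the chambers of $v$ and of its ancestors. They also determine $f$ on the chambers of all earlier siblings of these nodes. Fix a point $x$. There are three cases.

- If $x$ is in the chamber of $v$, then $f-f_l$ depends on unknown keys only through the disc $(q_v,\theta)$.
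- If $x\notin Z$, then $f-f_l$ depends on unknown keys only through the disc $(q_\emptyset,\theta)$.
- Otherwise, take the deepest ancestor of $v$ whose chamber contains $x$. Either $x$ lies in the chamber of an earlier child, where $f$ is known, or Lemma C.4(4) and (2) apply.

Each of the discs in the first two cases contains a given point with probability at most $L^{-11}$. So $f-f_l$ is predictable. ∎

## Appendix D. Proof of Theorem 5.5(b)

**Lemma D.1.** Let a function $F$ and a set $E$ be determined by independent $X_1,\dots,X_L$, with $\mathbb P(x\in E\mid X_{<L})\le L^{-7}$ for all $x$. Suppose that for each $l$ we can write $F=F_l^0+F_l^1+F_l^2$, where

- $F_l^0$ is determined by $X_{<l}$;
- $F_l^1$ is determined by $X_{\le l}$, and $\|F_l^1\|_\infty\le1/L$;
- $\mathbb P(|F_l^2(x)|>L^{-2}\mid X_{<l})\le L^{-7}$ for every $x$.

Put $n_0=\lfloor\sigma^2L^2\rfloor$. Then any algorithm that makes $n=(L-1)n_0$ noisy queries to $F$ outputs a point of $E$ with probability $\mathcal O_\sigma(L^{-1/2})$.

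*Proof.* Divide the queries into $L-1$ epochs of length $n_0$. Call a query $x$ in epoch $l$ *bad* if $|F_l^2(x)|>L^{-2}$.

Consider a hybrid experiment in which the answers in epoch $l$ have mean $F_l^0+F_l^1$. Its output is independent of $X_L$ given $X_{<L}$. So the output lies in $E$ with probability at most $L^{-7}$.

To bound the probability of a bad query in epoch $l$, remove $F_l^1$ from the answers in that epoch. The queries up to the end of the epoch are then independent of $X_{\ge l}$ given $X_{<l}$. So one of the queries in the epoch is bad with probability at most $n_0L^{-7}$.

Restoring $F_l^1$ introduces a likelihood ratio whose second moment is at most $\exp(n_0/(\sigma L)^2)\le e$. By Cauchy–Schwarz and a union bound, the hybrid experiment contains a bad query with probability at most $L\sqrt{e\,n_0L^{-7}}$.

Now add $F_l^2\mathbf 1\{|F_l^2|\le L^{-2}\}$ to the answers in each epoch $l$. The KL divergence from the hybrid experiment is at most $nL^{-4}/(2\sigma^2)\le1/(2L)$. By Pinsker's inequality, the event "some query is bad or the output is in $E$" still has probability $\mathcal O_\sigma(L^{-1/2})$.

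This last experiment coincides with the true one until the first bad query, which proves the lemma. ∎

*Proof of Theorem 5.5(b).* Apply Proposition C.1 with $D=d$, $r=\lfloor\sqrt{d/12}\rfloor$ and $\kappa=1/(2\nu)$. Choose $d_\nu$ so that $r\ge\max(5,2\nu)$.

By property 1 and norm equivalence, $F=M^{-3-2\nu}f$ has $\|F\|_{\mathcal H}\le1$ for large $M$. Let $F_l^1=M^{-3-2\nu}f_l$, and let $F_l^0(x)$ be the conditional median of $(F-F_l^1)(x)$ given $X_{<l}$. By property 3, Lemma D.1 applies.

If $\epsilon<M^{-13-2\nu}L^{\kappa-1}$, then every $\epsilon$-KKT point lies in $E$. Hence $n^*(\epsilon)\ge\sigma^2L^3/2$. Taking the largest such $M$ gives the exponent
$$\frac3{1-\frac1{2\nu}+\frac{13+2\nu}r}=\frac{6\nu}{2\nu-1}-\mathcal O_\nu(d^{-1/2}).$$
For small $\epsilon$, constant factors are absorbed by enlarging $C_\nu$. ∎

## Appendix E. Proof of Theorem 5.6

Apply Proposition C.1 with $D=12r^2$ and $\kappa=1/r$, and put $N=M^4$. Then
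$$\|f\|_{H^{D/2+s}}\le M^{2+3s}\qquad\text{for each fixed integer }s\ge0.\tag{3}$$

**Domain and constraints.** The variables are $u=(u_0,u')$, where $u'=(u_{ik})_{i\le D,\,1\le k\le N}$. Thus $d=DN+1$. Write
$$u_{ik}=s_ky_{ik},\qquad s_k=\big(400Dk(1+\log N)\big)^{-1/2}\ge1/N,\qquad y_{i0}=1.$$
Let $\mathcal X$ be the box
$$u_0\in[\tfrac12,\tfrac32],\qquad|y_{i1}|\le\tfrac12,\qquad|y_{ik}|\le2\quad(k\ge2).$$
On this box $\|u'\|\le1/10$, so its diameter is at most 2. Define
$$p_0=\|u\|^2-1,\qquad p_{ik}=y_{ik}-2y_{i1}y_{i,k-1}+y_{i,k-2}\quad(k\ge2),\qquad c=N^{-3}e^{-\|u\|^2/2}p.$$
The orthonormal basis of Section 3.1 gives $\|c\|_{\mathcal H}\le CN^{-3}\sqrt d\,N^2\le1/2$.

Call $x=(2y_{i1})_i\in[-1,1]^D$ the *base point* of $u$, and call the other coordinates of $u$ *auxiliary*. Over each $x$ there is exactly one feasible point $\iota(x)$. It has norm one, and $y_{ik}=T_k(x_i/2)$, where $T_k$ is the Chebyshev polynomial.

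The errors $e_{ik}=y_{ik}-T_k(y_{i1})$ satisfy $e_{ik}=\sum_{j=2}^kU_{k-j}(y_{i1})\,p_{ij}$, where $U_j$ is the Chebyshev polynomial of the second kind. Since $|U_j|\le2$ on $[-\frac12,\frac12]$,
$$\|e\|\le2N\|p\|,\qquad\|u-\iota(x)\|\le N^5\|c(u)\|.\tag{4}$$

**Regularity.** Define a direction $v=(v_0,v')$ at $u\in\mathcal X$ by
$$v_{ik}=-s_ke_{ik},\qquad v_0=-\frac{p_0+2\langle u',v'\rangle}{2u_0}.$$
The point $u'+v'$ satisfies its box bounds, so $|2\langle u',v'\rangle|\le1/25$. Hence $v_0>0$ when $u_0=\frac12$, and $v_0<0$ when $u_0=\frac32$. So $v$ is a feasible direction.

By construction $\nabla p\,v=-p$. It follows that $\nabla c\,v=-(1-p_0/2)\,c$, and $1-p_0/2\ge1/3$ on $\mathcal X$. For every $n\in N_{\mathcal X}(u)$ we thus have
$$\langle\nabla c^\top c+n,\,v\rangle\le-\|c\|^2/3.$$
Since $\|v\|\le CN^4\|c\|$, Assumption 5.3 holds with $\gamma=N^{-5}$.

**The objective.** Let $\varphi$ be smooth and supported in $[-\frac32,\frac32]^D$. Expand it as $\varphi(x)=\sum_{\mathbf k}\hat\varphi(\mathbf k)\prod_iT_{k_i}(x_i/2)$.

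The coefficients are those of the cosine series of $\varphi(2\cos t_1,\dots,2\cos t_D)$. This change of variables is nonsingular on the support. Hence, for integers $j\ge0$,
$$\sum_{\mathbf k}\hat\varphi(\mathbf k)^2(1+\|\mathbf k\|)^{2j}\le C\|\varphi\|_{H^j}^2.$$
Define the linear map
$$\mathcal L\varphi(u)=M^{-3}e^{-\|u\|^2/2}\sum_{\mathbf k\in\{0,\dots,N\}^D}\hat\varphi(\mathbf k)\prod_iy_{ik_i}.$$
Its monomials are distinct and square-free. Also
$$\prod_{i:\,k_i\ge1}s_{k_i}^{-2}\le C(\log N)^D(1+\|\mathbf k\|)^D.$$
Therefore, for large $M$,
$$\|\mathcal L\varphi\|_{\mathcal H}\le\tfrac14M^{-2}\|\varphi\|_{H^{D/2}}.\tag{5}$$
We take $F=\mathcal Lf$ as the objective. By (3) and (5), the pair $(F,c)$ satisfies Assumption 5.2.

On the feasible set, $F\circ\iota=e^{-1/2}M^{-3}f^{(N)}$, where $f^{(N)}$ is the truncated Chebyshev series of $f$. We have $|T_k'|\le2k$ on $[-\frac12,\frac12]$. Cauchy–Schwarz and (3) with $s=r+20$ give
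$$\sup_{[-1,1]^D}\|\nabla f^{(N)}-\nabla f\|\le CN^{1-s}M^{2+3s}\le M^{-13}/L.\tag{6}$$

**KKT points solve the maze.** Let $\epsilon\le M^{-66}/L$, and let $u$ be an $\epsilon$-KKT point with multiplier $\lambda$ and base point $x$.

By (4), $\|u-\iota(x)\|\le N^5\epsilon$. The auxiliary coordinates of $\iota(x)$ are at least $1/N$ from their bounds. So $u$ and $\iota(x)$ have the same normal cone, and its vectors have no auxiliary components.

The auxiliary block of $\nabla c(\iota(x))$ is triangular. The formula for $e_{ik}$ shows that its inverse has operator norm at most $N^5$. On the unit ball of the RBF space, Jacobians are bounded by 1 and are 2-Lipschitz. So the inverse of the auxiliary block at $u$ has norm at most $2N^5$.

The auxiliary components of the stationarity condition now give $\|\lambda\|\le4N^5$. The residual at $(\iota(x),\lambda)$ is therefore at most $N^{11}\epsilon$.

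Multiply by $\nabla\iota(x)^\top$, which has norm at most $N^2$.- It annihilates $\nabla c(\iota(x))^\top\lambda$, because $c\circ\iota=0$.
- It maps the normal cone into the normal cone of $[-1,1]^D$ at $x$.

By (6), the residual of $f$ at $x$ is at most
$$2M^3N^{13}\epsilon+M^{-13}/L<M^{-10}L^{\kappa-1}.$$
Hence $x\in E$.

**Queries away from the feasible set do not help.** Fix any $u\in\mathbb R^d$ and any $l$. By (5), the functional $\varphi\mapsto\mathcal L\varphi(u)$ is represented by some $\phi\in H^{D/2}$ of norm at most $M^{-2}/4$. Here we use the inner product $\sum_{|\alpha|\le D/2}\int\partial^\alpha\phi\,\partial^\alpha\varphi$.

Given $X_{<l}$, let $\varphi$ and $\varphi'$ be independent copies of $f-f_l$. Let $\Omega$ be the set where their values or derivatives differ. By predictability, each point lies in $\Omega$ with probability at most $2L^{-11}$. Moreover $\|\varphi-\varphi'\|_{H^{D/2}}\le4M^2$.

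By Cauchy–Schwarz and Fubini,
$$\operatorname{Var}\big(\mathcal L(f-f_l)(u)\mid X_{<l}\big)\le\frac12(4M^2)^2\ \mathbb E\int_\Omega\sum_{|\alpha|\le D/2}|\partial^\alpha\phi|^2\le L^{-11}.$$

Put $F_l^1=\mathcal Lf_l$ and $F_l^0=\mathbb E[F-F_l^1\mid X_{<l}]$. By (5) and Proposition C.1(3), $\|F_l^1\|_\infty\le1/L$. Chebyshev's inequality gives $\mathbb P(|F_l^2(u)|>L^{-2}\mid X_{<l})\le L^{-7}$.

The constraints are deterministic and so carry no information. Lemma D.1, applied to the set of points whose base point lies in $E$, yields
$$n^*(\epsilon)\ge\sigma^2M^{3r}/2.$$

Finally, take the largest $M$ with $\epsilon\le M^{-r-66}$. We have $m\le d=DM^4+1$ and $\gamma=M^{-20}$. If $r$ is large enough in terms of $\beta$, then for all small $\epsilon$ we get $d\le\epsilon^{-\beta}$, $\gamma\ge\epsilon^\beta$ and $n^*(\epsilon)\ge\epsilon^{-3+\beta}$. ∎
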